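# The replica symmetric strip of repulsive ERGM: sharp asymptotics for large triangle-rich subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the dense exponential random graph whose Hamiltonian contains the edge density and, with a negative weight $\beta_2$, the density of a graph $H$ with $p$ edges. Let $b(H)$ be the largest value of $|\beta_2|$ up to which the model has the same free energy as its mean-field approximation for every edge parameter. The condition of Chatterjee and Diaconis gives $b(H)\ge 2/(p(p-1))$. We prove that, as $p\to\infty$, the best possible bound in terms of $p$ is $(c_*+o(1))\ln p/\sqrt p$, where $c_*=e(3+\sqrt6)/(4\sqrt2)$, and that cliques attain it. More generally, if $H$ has $S$ wedges and $T\ge p^{4/3+\eta_0}$ triangles, with $\eta_0>0$ fixed, then $b(H)\sim\frac e4\big(1+\sqrt{1-T/S}\big)\,p\ln p/T$. The obstruction is a small planted independent set. The matching bound comes from a Sidorenko-type inequality with an entropic error, valid for every graph with sufficiently many edges.

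## 1. Introduction

Exponential random graphs are Gibbs measures on graphs that reward or penalize prescribed subgraphs. In the dense scaling, Chatterjee and Diaconis [CD] expressed their free energy as a variational problem over graphons. The parameters at which constants solve this problem form the *replica symmetric* region. There, to leading order, the density of a subgraph with $p$ edges can be replaced by the $p$-th power of the edge density.

Making this replacement in the Hamiltonian gives the *mean-field approximation*. It was introduced for triangles by Bianchi, Collet and Magnanini [BCM], and extended to cliques of any size by Magnanini and Passuello [MP]. The latter authors also state laws of large numbers for the model with an edge term and an arbitrary second subgraph $H$. For a negative weight $\beta_2$ on $H$, their results cover the strip
$$|\beta_2|<\frac{2}{p(p-1)},\tag{1.1}$$
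with arbitrary edge parameter, where replica symmetry is known from [CD]. We ask how much this strip can be widened when $H$ is large.

For nonnegative weights, replica symmetry always holds and the phase diagram is known [CD, RY], although the approximation gives the wrong fluctuations at the edge-triangle critical point [LSSX]. For negative weights and non-bipartite $H$, symmetry eventually breaks [CD]. Aristoff and Radin [AR] showed that this happens through a phase transition somewhere outside the strip (1.1), without locating it. Kenyon and Yin [KY] found the transition for triangles when the edge density is constrained to be $1/2$. The related lower-tail problem of Zhao [Z] has recently been solved for triangles in the sparse limit [HL], and Chin [Ch] proved that in this limit there is a single first order transition for every non-bipartite $H$. None of these results gives the width of the strip for large $H$ and, to our knowledge, even its order of magnitude was unknown.

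We prove that, as $p\to\infty$, the right side of (1.1) can be replaced by $(c_*+o(1))\ln p/\sqrt p$, with $c_*\approx2.62$, and that this constant is optimal. For the clique on $\ell$ vertices the true width is asymptotically about $7.41\ln\ell/\ell$, whereas (1.1) gives about $8/\ell^4$. We also find the asymptotic width for every sequence of graphs with at least $p^{4/3+\eta_0}$ triangles. For these graphs the width is decided at edge densities $1-\Theta(1/p)$, and we determine the phase boundary asymptotically throughout this window. The size of the random graph is always sent to infinity before $p$.

The main step is an upper bound on $u^p-t(H,W)$, for a graphon $W$ of density $u$, that is linear in the relative entropy of $W$. For fixed $H$, such bounds come from expanding around the constant graphon, as in Lovász [L]. For example, [Ch, Lem. 3.1] gives the bound $2^p\|W-u\|_2^3$. To obtain the sharp dependence on $H$ we use instead the Lovász local lemma, and then remove an additive error by taking tensor powers, a device familiar from work on Sidorenko's conjecture [CFS]. Our example has one small block and one large block, like the optimizers that Neeman, Radin and Sadun [NRS] found for small triangle deficits at edge densities above $1/2$.

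Sec. 2 defines the models and Sec. 3 states the results. Sec. 4 proves the inequality. Sec. 5 constructs the example and completes the proofs. Sec. 6 discusses what remains open.

## 2. Models and background

### 2.1 Exponential random graphs

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. For a finite simple graph $H$, set
$$t(H,W):=\int\prod_{vw\in E(H)}W(x_v,x_w)\,dx .$$
For a graph $G$, let $t(H,G)$ be the corresponding homomorphism density. Given $H_1=K_2,H_2,\dots,H_k$ and $\boldsymbol\beta\in\mathbb R^k$, the model on graphs with $n$ labeled vertices is
$$\mathbb P_{n;\boldsymbol\beta}(G):=Z_{n;\boldsymbol\beta}^{-1}\exp\Big(n^2\sum_i\beta_i\,t(H_i,G)\Big).$$
Let $I(u):=u\ln u+(1-u)\ln(1-u)$. By [CD, Thm. 3.1], the free energy is
$$f_{\boldsymbol\beta}:=\lim_{n\to\infty}\frac{\ln Z_{n;\boldsymbol\beta}}{n^2}=\max_W\mathcal F(W),\qquad \mathcal F(W):=\sum_i\beta_i\,t(H_i,W)-\frac12\int I(W).$$
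By [CD, Thm. 3.2], for each $\varepsilon>0$ the probability that $G$ has cut distance more than $\varepsilon$ from the set of maximizers is exponentially small in $n^2$.

### 2.2 Presentation of the models

Unless stated otherwise, $k=2$, $\beta_2\le0$, and $H_2=H$ has $p\ge2$ edges and no isolated vertices.

**Mean-field approximation.** Replace $t(H,G)$ by $t(K_2,G)^p$ in the Hamiltonian. By Stirling's formula, the resulting free energy is the maximum of $\mathcal F$ over constants:
$$\bar f_{\boldsymbol\beta}=\max_{0\le u\le1}\Big(\beta_1u+\beta_2u^p-\tfrac12I(u)\Big)\le f_{\boldsymbol\beta}.$$
By strict concavity there is a unique maximizer $u^*\in(0,1)$. The parameters with $u^*=u$ form the half-line $\beta_1=|\beta_2|pu^{p-1}+I'(u)/2$.

**Definition 2.1.** The *width of the replica symmetric strip* is
$$b(H):=\sup\{b\ge0:\ f_{\boldsymbol\beta}=\bar f_{\boldsymbol\beta}\text{ for all }\beta_1\in\mathbb R,\ \beta_2\in[-b,0]\}\in[0,\infty].$$
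We define $b(H,u)$ in the same way, using only the parameters with $u^*=u$. Thus $b(H)\le b(H,u)$.

### 2.3 Notation and preliminaries

Write $y_+:=\max\{y,0\}$ and $I_u(w):=w\ln\frac wu+(1-w)\ln\frac{1-w}{1-u}$. Since $I_u(w)=I(w)-I(u)-I'(u)(w-u)$, the identity
$$\mathcal F(W)-\mathcal F(u)=|\beta_2|\Big[u^p+pu^{p-1}\Big(\int W-u\Big)-t(H,W)\Big]-\frac12\int I_u(W)\tag{2.1}$$
holds both for $u=u^*$ and for $u=\int W$.

**Lemma 2.2.** *With the supremum taken over nonconstant graphons, and $u=\int W$,*
$$\frac1{2b(H)}=\sup_W\frac{(u^p-t(H,W))_+}{\int I_u(W)}.$$
*If $|\beta_2|<b(H)$, the constant $u^*$ is the only maximizer of $\mathcal F$. If $|\beta_2|>b(H)$, then $f_{\boldsymbol\beta}>\bar f_{\boldsymbol\beta}$ for some $\beta_1$.*

*Proof.* Call the supremum $C$. If $2|\beta_2|C<1$, then (2.1) gives $\mathcal F(W)<\mathcal F(\int W)$ for every nonconstant $W$. If $2|\beta_2|C>1$, some $W$ satisfies $\mathcal F(W)>\mathcal F(\int W)$ for all $\beta_1$. Choosing $\beta_1$ so that $u^*=\int W$ gives $f_{\boldsymbol\beta}>\bar f_{\boldsymbol\beta}$. ∎

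**Wedges and triangles.** Let $d_v$ be the degrees of $H$, let $S:=\sum_v\binom{d_v}2$ be its number of wedges, and let $T$ be its number of triangles. Then $S\ge3T$. Also $6T\le(2p)^{3/2}$, because $6T$ and $2p$ are the sums of the cubes and of the squares of the adjacency eigenvalues. Set
$$\Lambda:=2\Big(S-\sqrt{S(S-T)}\Big)=\frac{2T}{1+\sqrt{1-T/S}},\qquad\text{so that}\quad T\le\Lambda\le(6-2\sqrt6)\,T,\tag{2.2}$$
with $\Lambda=0$ if $T=0$. This quantity enters through the inequality
$$Ts^2-S(s-r)_+^2\le\Lambda\,rs\qquad(r,s\ge0).\tag{2.3}$$
For $s\le r$ it follows from $T\le\Lambda$. For $s>r$ the left side is $2Srs-(S-T)s^2-Sr^2$, and the AM–GM inequality applies. When $T>0$, equality holds at $s=r\sqrt{S/(S-T)}$.

## 3. Main results

### 3.1 A generic simple graph

**Theorem 3.1 (Width of the strip).** *For every $\eta>0$ there is $p_0$ such that every graph $H$ with $p\ge p_0$ edges satisfies*
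$$(1-\eta)\frac{2\Lambda}{e\,p\ln p}-1\ \le\ \frac1{b(H)}\ \le\ (1+\eta)\frac{2\Lambda}{e\,p\ln p}+p^{1/3+\eta}.$$
*In particular, if $p\to\infty$ and $T\ge p^{4/3+\eta_0}$ for a fixed $\eta_0>0$, then*
$$b(H)\sim\frac e4\Big(1+\sqrt{1-T/S}\Big)\frac{p\ln p}{T}.$$

**Theorem 3.2 (Phase boundary).** *Fix $c,\eta_0>0$. If $p\to\infty$ and $T\ge p^{4/3+\eta_0}$, then*
$$b\Big(H,1-\frac cp\Big)\sim\frac{e^c}{c}\cdot\frac{p\ln p}{2\Lambda}.$$

The lower bounds on $b$ come from the following inequality, which needs no assumption on $T$.

**Theorem 3.3 (Entropic Sidorenko-type inequality).** *For every $\eta>0$ there is $p_0$ such that, for every graph $H$ with $p\ge p_0$ edges and every graphon $W$ with $u=\int W\in(0,1)$,*
$$u^p-t(H,W)\le\Big[(1+\eta)\,u^p\max\Big\{1-u,\frac\eta p\Big\}\frac{\Lambda}{\ln p}+p^{1/3+\eta}\Big]\int I_u(W).$$

### 3.2 Cliques and the optimal condition

**Theorem 3.4 (Optimal form of (1.1)).** *As $p\to\infty$ and $\ell\to\infty$, respectively,*
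$$\min_{|E(H)|=p}b(H)\sim\frac{e(3+\sqrt6)}{4\sqrt2}\,\frac{\ln p}{\sqrt p},\qquad b(K_\ell)\sim\frac{e(3+\sqrt6)}{2}\,\frac{\ln\ell}{\ell}.$$

**Law of large numbers.** The width $b(H)$ also marks how far the law of large numbers of [MP] extends uniformly in $\beta_1$.

**Proposition 3.5.** *Fix $H$ and $\beta_2\le0$.*

*(i) If $|\beta_2|<b(H)$, then for every $\beta_1$, every graph $F$ and every $\varepsilon>0$ there is $\tau>0$ such that, for large $n$,*
$$\mathbb P_{n;\boldsymbol\beta}\big(|t(F,G)-(u^*)^{|E(F)|}|<\varepsilon\big)\ge1-e^{-\tau n^2}.$$

*(ii) If $|\beta_2|>b(H)$, then there are $\beta_1$ and $\varepsilon,\tau>0$ such that, for large $n$,*
$$\mathbb P_{n;\boldsymbol\beta}\big(t(H,G)\le t(K_2,G)^p-\varepsilon\big)\ge1-e^{-\tau n^2}.$$

**Generalization to several subgraphs.** The condition of [CD, Thm. 6.2] for the general model is $\sum_{i\ge2}|\beta_i|p_i(p_i-1)<2$, where $p_i=|E(H_i)|$. For repulsive weights it improves as follows.

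**Corollary 3.6.** *Let $\beta_i\le0$ and $p_i\ge2$ for $2\le i\le k$. If $\sum_{i\ge2}|\beta_i|/b(H_i)<1$, then $\mathcal F$ has a unique maximizer, which is constant. There is an absolute constant $c_0>0$ such that this holds whenever $\sum_{i\ge2}|\beta_i|\sqrt{p_i}/\ln p_i<c_0$.*

## 4. Proofs: replica symmetry

### 4.1 Preliminaries

In this section $\eta\in(0,1/100)$ is fixed and $p$ is large in terms of $\eta$. Implicit constants and $o(1)$ terms depend only on $\eta$. For a graphon $W$ of density $u\in(0,1)$ we write
$$q:=1-u,\qquad U:=1-W,\qquad\rho(x):=\int U(x,y)\,dy,\qquad K:=\int I_u(W).$$
A rough bound handles densities that are not close to one.

**Lemma 4.1.** *For every $p\ge2$, we have $u^p-t(H,W)\le\frac18p^2u^{p-2}K$.*

*Proof.* For $z_1,\dots,z_p\ge-1$,
$$\prod_j(1+z_j)\ge\Big(1+\sum_j(z_j)_+\Big)\Big(1-\sum_j(-z_j)_+\Big)\ge1+\sum_jz_j-\frac p4\sum_jz_j^2 .$$
Apply this to the numbers $W(x_v,x_w)/u-1$, for $vw\in E(H)$. Then integrate and use Pinsker's inequality $I_u(w)\ge2(w-u)^2$. ∎

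**The local lemma.** Let $\mathcal E$ be a finite family of events, each determined by some members of a family of independent variables. Write $E\sim E'$ if the two events share a variable. Suppose that numbers $z_E\in[0,1)$ satisfy $\mathbb P(E)\le z_E\prod_{E'\sim E,\,E'\ne E}(1-z_{E'})$ for all $E\in\mathcal E$. Then each subfamily $\mathcal E'$ is avoided with positive probability, and any event $Q$ determined by the variables satisfies
$$\mathbb P(Q\mid\text{no event of }\mathcal E'\text{ occurs})\le\mathbb P(Q)\prod_{E\in\mathcal E',\,E\sim Q}(1-z_E)^{-1}.\tag{4.1}$$
See [AS, Lem. 5.1.1] and [HSS].

For a graph $J$, let $\nu_J$ be the probability measure on $[0,1]^{V(J)}$ with density proportional to $\prod_{vw\in E(J)}W(x_v,x_w)$.

**Lemma 4.2.** *Suppose that the degrees of $J$ satisfy $qd_i\le1/16$. Then $t(J,W)>0$, and the following hold under $\nu_J$.*

*(a) For $R\subseteq V(J)$, the density of $(x_i)_{i\in R}$ is at most $\prod_{i\in R}(1+4qd_i)$. In particular, pair densities are at most $2$.*

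*(b) If $0\le\phi_i\le1$ and $\int\phi_i\le1/16$, then $\mathbb E\prod_i(1-\phi_i(x_i))\ge\prod_i\big(1-(1+4qd_i)\int\phi_i\big)$.*

*(c) If $\rho(z)\le1/16$, the density of $x_i$ at $z$ is at least $e^{-2d_i\rho(z)}$.*

*Proof.* Take independent uniform variables $x_i,\xi_i,\xi_{vw}$. Define $E_{vw}:=\{\xi_{vw}<U(x_v,x_w)\}$ for $vw\in E(J)$, and $E_i:=\{\xi_i<\phi_i(x_i)\}$. Then $\nu_J$ is the law of $x$ given that no $E_{vw}$ occurs.

Put $z_E:=2\mathbb P(E)$. The weights of the neighbors of any event sum to at most $1/2$, so (4.1) applies. Since $(1-2q)^{-d_i}\le1+4qd_i$, it gives (a). Applying it to the events $E_i$ one after another gives (b).

The density in (c) equals
$$\frac{t(J-i,W)}{t(J,W)}\ \mathbb E_{\nu_{J-i}}\prod_{v\sim i}(1-U(z,x_v)).$$
The ratio is at least one. By (b), the expectation is at least $(1-\frac54\rho(z))^{d_i}\ge e^{-2d_i\rho(z)}$. ∎

### 4.2 Graphs without large degrees

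In this subsection and the next we assume
$$\frac1p\le q\le\frac{5\ln p}{\eta\,p},\tag{4.2}$$
and we set
$$D:=p^{-1+\eta},\qquad\delta:=p^{-3\eta},\qquad s(x):=\int(U(x,y)-\delta)_+\,dy .$$

**Proposition 4.3.** *Assume (4.2). Let $J$ have $p_J\le p$ edges, $S_J$ wedges, $T_J$ triangles and maximum degree at most $p^{2/3}$. Then*
$$\ln\frac{t(J,W)}{u^{p_J}}\ge\int_{\{\rho\le4q\}}\big[S_J(\rho-q)^2-T_Js^2\big]-3T_J\delta Dq-O(p^{-2/3+3\eta}).$$

*Proof.* Here $d_i$ denotes the degree in $J$. Lemma 4.2 applies to every subgraph of $J$, and its bounds remain true with these larger degrees. Put
$$B:=\{\rho>D\},\qquad\mu:=\int_B\rho,\qquad V:=U\mathbf 1_{B^c\times B^c},\qquad\rho_V(x):=\int V(x,y)\,dy .$$
Then $\mu\le q$, $\int(\rho-\rho_V)\le2\mu$, and $t(K_3,V)\le\int\rho_V^2\le Dq$.

**Step 1: adding one edge.** Number the edges of $J$, and let $J_j$ be the spanning subgraph formed by the first $j$. Let $vw$ be the $j$-th edge, and let $N_v,N_w$ be the neighborhoods of its ends in $J_{j-1}$. Set $a_j:=|N_v|+|N_w|$ and $c_j:=|N_v\cap N_w|$. Counting each wedge and each triangle at its last edge gives $\sum_ja_j=S_J$ and $\sum_jc_j=T_J$.

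With expectations taken under $\nu_{J_{j-1}-v-w}$, define
$$\sigma(x,y):=1-\mathbb E\prod_{i\in N_v}(1-U(x,x_i))\prod_{i\in N_w}(1-U(y,x_i))\ \ge0 .$$
Then
$$\frac{t(J_j,W)}{u\,t(J_{j-1},W)}=\frac{\int(1-U)(1-\sigma)}{u\int(1-\sigma)}=1+\frac{\int U\sigma-q\int\sigma}{u(1-\int\sigma)}.\tag{4.3}$$
The union bound, Lemma 4.2(a) and $\sum_id_i\le2p$ give
$$\int\sigma\le a_jq+16pq^2 .\tag{4.4}$$

**Step 2: the points outside $B$.** Replacing $U$ by $V$ can only decrease $\sigma$. After this replacement, write the factor that depends on $x_i$ as $1-\phi_i(x_i)$. Each $\phi_i$ is supported in $B^c$ and has integral at most $2D$. Moreover,
$$\sum_i\int\phi_i=|N_v|\rho_V(x)+|N_w|\rho_V(y)-c_j\int V(x,z)V(y,z)\,dz .$$
By Lemma 4.2, $\mathbb E\phi_i(x_i)\ge(1-2d_iD)\int\phi_i$ and $\mathbb E[\phi_i(x_i)\phi_{i'}(x_{i'})]\le8D^2$ for $i\neq i'$. Since $a_j\le2p^{2/3}$, Bonferroni's inequality gives $\sigma(x,y)\ge\sum_i\int\phi_i-O(p^{4/3}D^2)$. Hence
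$$\int V\sigma\ge a_j\int\rho_V^2-c_j\,t(K_3,V)-O(p^{4/3}qD^2).\tag{4.5}$$

**Step 3: the points in $B$.** We show that these points contribute enough to compensate for the replacement of $U$ by $V$. Let
$$\Omega:=\{\rho\le2\sqrt q\},\qquad B^*:=\Big\{x\in B:\int_\Omega U(x,z)\,dz\ge\rho(x)/2\Big\}.$$
By Markov's inequality, $\Omega^c$ has measure at most $\sqrt q/2$. Since $U\le1$ and $D<2\sqrt q$, it follows that $\Omega^c\subseteq B^*$. For $x\in B\setminus B^*$ we have $\rho(x)\le2\int_{\Omega^c}U(x,z)\,dz$. Integrating gives $\int_{B\setminus B^*}\rho\le2\int_{\Omega^c}\rho\le2\int_{B^*}\rho$, and so
$$\int_{B^*}\rho\ge\mu/3 .$$

Let $N_v'\subseteq N_v$ and $N'_w\subseteq N_w$ consist of the vertices with $d_i\le4\sqrt p$, and put $a_j':=|N_v'|+|N_w'|$. For such a vertex, Lemma 4.2(c) bounds the density of $x_i$ on $\Omega$ from below by
$$\kappa:=e^{-16\sqrt{pq}}=p^{-o(1)}.$$
For $x\in B^*$, choose $0\le\phi\le U(x,\cdot)\mathbf 1_\Omega$ with $\int\phi=D/2$. Bonferroni's inequality gives, for every $y$,
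$$\sigma(x,y)\ge1-\mathbb E\prod_{i\in N_v'}(1-\phi(x_i))\ge\frac{|N_v'|\kappa D}2-\frac{|N_v'|^2D^2}4\ge\frac{|N_v'|\kappa D}4,$$
because $p^{2/3}D\le\kappa$. The same argument applies to $y\in B^*$, so
$$\sigma(x,y)\ge\frac{\kappa D}8\big(|N_v'|\mathbf 1_{B^*}(x)+|N_w'|\mathbf 1_{B^*}(y)\big).$$
As $V$ vanishes when either argument is in $B$, we obtain
$$\int(U-V)\sigma\ge a_j'\,\kappa D\mu/24 .\tag{4.6}$$

The sum $\sum_ja_j'$ counts at least the wedges whose two ends have degree at most $4\sqrt p$. A vertex $i$ of larger degree is an end of at most $2p\le\frac12\binom{d_i}2$ wedges. Therefore $\sum_ja_j'\ge S_J/2$.

**Step 4: summation.** By (4.4)–(4.6), the numerator in the last fraction of (4.3) is at least
$$Y_j:=a_j\Big(\int\rho_V^2-q^2\Big)-c_j\,t(K_3,V)+\frac{a_j'\kappa D\mu}{24}-Cp^{4/3}qD^2$$
for a constant $C$. We have $|Y_j|=O(p^{2/3}qD)$, and the denominator is $1-O(p^{2/3}q)$. Thus the logarithm of (4.3) is at least $Y_j-O(p^{4/3}q^2D)$. Summing over $j$,
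$$\ln\frac{t(J,W)}{u^{p_J}}\ge S_J\Big(\int\rho_V^2-q^2\Big)-T_J\,t(K_3,V)+\frac{S_J\kappa D\mu}{48}-O(p^{7/3}qD^2).\tag{4.7}$$
The last term is $O(p^{-2/3+3\eta})$. Next,
$$\int\rho_V^2-q^2=\int(\rho_V-q)^2-2q\int(\rho-\rho_V),\qquad t(K_3,V)\le\int\min\{s,\rho_V\}^2+3\delta Dq .$$
To see the second bound, replace the three factors $V$ by $(V-\delta)_+$ one at a time. Each replacement costs at most $\delta\int\rho_V^2$. Then bound one of the factors by $1$.

Finally, we have pointwise
$$S_J(\rho_V-q)^2-T_J\min\{s,\rho_V\}^2\ge\mathbf 1_{\{\rho\le4q\}}\big[S_J(\rho-q)^2-T_Js^2\big]-6S_Jq(\rho-\rho_V).$$
There are three cases.

- If $\rho\le4q$, use $(\rho_V-q)^2\ge(\rho-q)^2-2(\rho-q)(\rho-\rho_V)$.
- If $\rho>4q$ and $\rho_V\ge3q$, the left side is nonnegative, because $S_J\ge3T_J$.
- If $\rho>4q$ and $\rho_V<3q$, the left side is at least $-3S_Jq^2$, while $\rho-\rho_V>q$.

Insert these bounds in (4.7). The terms containing $\rho-\rho_V$ cost at most $16S_Jq\mu$ in total. This is absorbed by $S_J\kappa D\mu/48$, since $\kappa D/q\to\infty$. ∎

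### 4.3 Vertices of large degree

**Proposition 4.4.** *Assume (4.2). For every graph $H$ with $p$ edges and every $\gamma\ge0$,*
$$\ln\frac{t(H,W)}{u^p}\ge-(1+\eta)\Lambda\Big[\gamma\int(U-\delta)_++4q\int(W-u-\gamma)_+\Big]-3T\delta Dq-O(p^{-2/3+3\eta}).$$

*Proof.* Let $A$ be the set of vertices of degree larger than $p^{2/3}$, and let $J:=H-A$. Then $|A|\le2p^{1/3}$, and $A$ spans $p_A\le2p^{2/3}$ edges. Each $a\in A$ has $k_a\ge p^{2/3}/2$ neighbors in $J$, and $p=p_J+p_A+\sum_ak_a$.

**Step 1: fixing the positions of $A$.** Let $\chi(z):=(1+z+z^2/2+z^3/6)_+$. This function is nondecreasing, vanishes for $z\le-2$, and satisfies
$$1+z+\tfrac{1-\eta}2\min\{z^2,\eta^2\}\le\chi(z)\le e^z .\tag{4.8}$$
For the lower bound, note that $z^2/2+z^3/6$ decreases on $[-2,0]$, and that $1+z\le-1$ for $z\le-2$.

Fix $(x_a)_{a\in A}$. For $i\in V(J)$ put $\theta_i:=\sum_{a\in A,\,a\sim i}\rho(x_a)$, and let $R:=4\sum_i(qd_i\theta_i+\theta_i^2)$. We claim that
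$$\mathbb E_{\nu_J}\prod_{i\in V(J)}\ \prod_{a\in A,\,a\sim i}W(x_a,x_i)\ge e^{-R}\prod_{a\in A}u^{k_a}\chi\big(k_a(q-\rho(x_a))\big).\tag{4.9}$$
The right side vanishes unless $\rho(x_a)\le q+2/k_a$ for all $a$. In that case every $\theta_i$ is at most $1/16$. Lemma 4.2(b) then bounds the left side from below by
$$\prod_i\big(1-(1+4qd_i)\theta_i\big)\ge\exp\Big(-R-\sum_ak_a\rho(x_a)\Big).$$
Now (4.9) follows from $e^{-q}\ge u$ and (4.8).

**Step 2: integrating over these positions.** Set $\zeta_a:=\int\chi(k_a(q-\rho))$ and $S_A:=\frac12\sum_ak_a^2$. Since $\int\rho=q$, (4.8) gives $\zeta_a\ge1$ and
$$\sum_a\ln\zeta_a\ge(1-2\eta)\int\min\{S_A(\rho-q)^2,\eta^2/2\}.\tag{4.10}$$
Let the $x_a$ be independent, with densities $\chi(k_a(q-\rho))/\zeta_a$. The density of $x_a$ is at most $\chi(k_aq)\le1+k_ap^{-1+o(1)}$. Hence
$$\mathbb E\rho(x_a)\le p^{-1+o(1)},\qquad\mathbb E\rho(x_a)^2\le(q+2/k_a)\,p^{-1+o(1)},$$
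$$\mathbb EU(x_a,x_{a'})\le q+(k_a+k_{a'})\,p^{-2+o(1)} .$$
Let $n_i\le|A|$ be the number of neighbors of $i$ in $A$, so that $\sum_in_i=\sum_ak_a\le p$. Then
$$\mathbb ER\le p^{-2+o(1)}\sum_i(d_in_i+n_i^2)+p^{-1+o(1)}\sum_a(k_aq+2)\le p^{-2/3+o(1)}.$$
The sum of $k_a+k_{a'}$ over the edges inside $A$ is at most $p|A|$. Therefore
$$\mathbb E\Big[e^{-R}\prod_{aa'\in E(H[A])}W(x_a,x_{a'})\Big]\ge1-p_Aq-p^{-2/3+o(1)}\ge u^{p_A}\big(1-p^{-2/3+o(1)}\big).$$
Together with (4.9), this yields
$$\ln\frac{t(H,W)}{u^p}\ge\ln\frac{t(J,W)}{u^{p_J}}+\sum_a\ln\zeta_a-p^{-2/3+o(1)} .$$

**Step 3: wedges against triangles.** By Proposition 4.3 and (4.10), the right side is at least $\int_{\{\rho\le4q\}}\Psi-3T\delta Dq-O(p^{-2/3+3\eta})$, where
$$\Psi:=S_J(\rho-q)^2+(1-2\eta)\min\{S_A(\rho-q)^2,\eta^2/2\}-Ts^2 .$$
Consider a point with $\rho\le4q$. There $Ts^2\le16Tq^2=o(1)$, so $\Psi\ge0$ if the minimum equals $\eta^2/2$. Otherwise we use $S\le S_J+S_A+2p|A|$, which holds because at most $2p|A|$ wedges have an end in $A$. It gives
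$$\Psi\ge(1-2\eta)S(\rho-q)^2-Ts^2-O(p^{4/3}q^2).$$

Put $r(x):=\int(q-U(x,y))_+\,dy$. Since $\delta\ge q$, we have $\rho-q\ge s-r$. Apply (2.3) with $(1-2\eta)S$ in place of $S$. As $T\le S/3$, this change multiplies $\Lambda$ by at most $1+\eta$. Thus, in both cases,
$$\Psi\ge-(1+\eta)\Lambda\,rs-O(p^{4/3}q^2).$$
To conclude, use $r(x)\le\gamma+\int(W(x,y)-u-\gamma)_+\,dy$, and $s\le4q$ on $\{\rho\le4q\}$. ∎

### 4.4 Tensor powers

The error in Proposition 4.4 does not vanish with $K$. We therefore pass to a tensor power whose entropy is large enough to absorb it.

*Proof of Theorem 3.3.* If $q\ge2\ln p/p$, Lemma 4.1 gives $u^p-t(H,W)\le K$, which suffices. So assume $q<2\ln p/p$ and $K>0$. Then $K\le-I(u)\le p^{-1+o(1)}$. Put
$$\epsilon:=\max\{q/u,\ \eta/p\},\qquad g:=W/u-1\in[-1,\epsilon].$$
We have $I_u(W)\ge q\,h(U/q)$, where $h(y):=y\ln y-y+1$ and $U=q-ug$. The bounds $h(y)\ge(y-1)^2/(2\max\{1,y\})$ and $h(y)\ge y\ln(y/e)$ give
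$$I_u(W)\ge\frac{g^2}{3(\epsilon+|g|)},\qquad I_u(W)\ge(1-5\eta)|g|\ln p\quad\text{on }\{g<-p^{-4\eta}\}.\tag{4.11}$$

Let $m:=\lceil p^{-1-\eta}/K\rceil$ and $\bar K:=mK$. Then $p^{-1-\eta}\le\bar K\le p^{-1+o(1)}$, and $\bar K\le2p^{-1-\eta}$ if $m\ge2$. On $[0,1]^m$, which is isomorphic to $[0,1]$ as a probability space, define the kernel
$$X(x,y):=\prod_{j=1}^m\big(1+g(x_j,y_j)\big).$$
It satisfies $\int X=1$ and $t(H,X)=(t(H,W)/u^p)^m$.

**Step 1: the upper tail of $X$.** We claim that
$$\int(X-e^{y\epsilon})_+=O(p^{-1-\eta y})\qquad(1\le y\le2/\eta).\tag{4.12}$$
For $m=1$ the integrand vanishes. For $m\ge2$, let $\lambda:=\eta\ln p/\epsilon$, so that $e^{\lambda\epsilon}=p^\eta$ and $1/\lambda=O(1/p)$. Treating $|g|\le\epsilon$ and $g<-\epsilon$ separately, and then using (4.11),
$$e^{\lambda g}-1-\lambda g\le p^\eta\min\Big\{\frac{g^2}{\epsilon^2},\frac{|g|}\epsilon\Big\}\le\frac{6p^\eta}{\epsilon}\,I_u(W).$$
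Since $\int g=0$, it follows that $\int X^\lambda\le\exp(6p^\eta\bar K/\epsilon)\le e^{12/\eta}$. Now (4.12) follows from $(X-z)_+\le\frac z\lambda(X/z)^\lambda$ with $z=e^{y\epsilon}$.

**Step 2: the lower tail of $X$.** We claim that
$$\int(1-X-\delta/2)_+\le\frac{\bar K}{(1-5\eta)\ln p}+O(p^{-\eta}\bar K).\tag{4.13}$$
Write $g=g_0+g_1$ with $g_1:=g\mathbf 1_{\{g<-p^{-4\eta}\}}$, and let $X_0:=\prod_j(1+g_0(x_j,y_j))$. Since $1+g=(1+g_0)(1+g_1)$, we have $1-X\le(1-X_0)_++\sum_j|g_1(x_j,y_j)|$. The left side of (4.13) is therefore at most
$$m\int|g_1|+\frac1{2\delta}\int(1-X_0)^2 .$$
By (4.11),
$$\mu_1:=\int g_0=\int|g_1|\le\frac K{(1-5\eta)\ln p},\qquad\mu_2:=\int g_0^2\le6p^{-4\eta}K .$$
Consequently,
$$\int(1-X_0)^2=1-2(1+\mu_1)^m+(1+2\mu_1+\mu_2)^m=m\mu_2+O(\bar K^2)=O(p^{-4\eta}\bar K).$$
This proves (4.13).

**Step 3: truncation.** Let $\alpha:=e^{2\epsilon/\eta}$, and consider the graphon $W':=\min\{X/\alpha,1\}$, with density $u'=1-q'$. By (4.12), $\alpha u'=1-O(p^{-3})$. Hence $q'=(2+o(1))\epsilon/\eta$, so $W'$ satisfies (4.2). Since $X\ge\alpha W'$,
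$$m\ln\frac{t(H,W)}{u^p}\ge\ln\frac{t(H,W')}{(u')^p}-O(p^{-2}).$$

Apply Proposition 4.4 to $W'$ with $\gamma:=(1+2\eta)\epsilon$. For large $p$,
$$(1-W'-\delta)_+\le(1-X-\delta/2)_+,\qquad(W'-u'-\gamma)_+\le(X-e^{(1+\eta)\epsilon})_+ .$$
The integral of the first function is bounded by (4.13). The integral of the second is $O(p^{-\eta^2}\bar K)$, by (4.12) and $\bar K\ge p^{-1-\eta}$. The same lower bound on $\bar K$ gives
$$T\delta Dq'=O(p^{-\eta}\Lambda\epsilon\bar K),\qquad p^{-2/3+3\eta}\le p^{1/3+4\eta}\bar K .$$
Since $(1+\eta)(1+2\eta)/(1-5\eta)\le1+9\eta$, dividing by $m$ yields
$$\ln\frac{t(H,W)}{u^p}\ge-\Big[(1+10\eta)\max\Big\{q,\frac\eta p\Big\}\frac\Lambda{\ln p}+p^{1/3+5\eta}\Big]K .$$
The theorem follows from $1-e^{-y}\le y$, after replacing $\eta$ by $\eta/10$. ∎

## 5. Proofs: symmetry breaking

### 5.1 A planted independent set

**Proposition 5.1.** *Fix $c>0$. As $p\to\infty$, uniformly over graphs $H$ with $p$ edges,*
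$$\frac1{b(H,1-c/p)}\ge(1+o(1))\frac{2ce^{-c}\Lambda}{p\ln p}-O\Big(\frac1{\ln p}\Big).$$

*Proof.* We may assume $T\ge1$. Implicit constants now depend only on $c$. Put $q:=c/p$, $u:=1-q$, and $s:=q\sqrt{S/(S-T)}\in[q,2q]$. Define
$$W_\star:=\begin{cases}0&\text{on }[0,s]^2,\\ u&\text{on }(s,1]^2,\\ 1&\text{elsewhere.}\end{cases}$$
With $y:=(s-q)/u\ge0$, a direct computation gives
$$\frac1u\int W_\star-1=s^2-2sy,\qquad\int I_u(W_\star)=s^2\big(\ln p+O(1)\big).\tag{5.1}$$

**A hard-core representation.** Let $\lambda_v:=u^{-d_v}=1+O(d_v/p)$. Select the vertices of $H$ independently, with probabilities $\pi_v:=s\lambda_v/(1-s+s\lambda_v)$. Let $F$ be the set of edges with both ends selected. Summing over the independent set of vertices that is mapped into $[0,s]$, we get
$$\frac{t(H,W_\star)}{u^p}=\mathbb P(F=\emptyset)\prod_v\big(1+s(\lambda_v-1)\big)=1+s\sum_v(\lambda_v-1)-\mathbb P(F\ne\emptyset)+O(p^{-2}).\tag{5.2}$$
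The second equality holds because $s\sum_v(\lambda_v-1)$ and $\mathbb P(F\ne\emptyset)$ are both $O(1/p)$.

**A counting inequality.** Let $N(F)$ be the number of vertices covered by $F$, let $T(F)$ be its number of triangles, and let $M(F)$ be its number of pairs of disjoint edges. Then
$$\mathbf 1_{\{F\ne\emptyset\}}\ge N(F)-|F|+T(F)-7M(F).\tag{5.3}$$
If $M(F)=0$, then $F$ is empty, a star or a triangle, and equality holds.

Suppose $M(F)\ge1$. Then $F$ has at most $1+M(F)$ components. So $N(F)-|F|\le1+M(F)$, and at most $2M(F)$ triangles are components. Any other triangle meets some edge in exactly one vertex. That edge and the opposite side form a disjoint pair, and each pair arises from at most four triangles. Hence $T(F)\le6M(F)$, which proves (5.3).

**Taking expectations.** Put $\xi_v:=\pi_v-s$. Then $0\le\xi_v=O(d_v/p^2)$ and $\pi_v=s\lambda_v(1+O(1/p))$. In particular, $\mathbb EM(F)=O(p^{-2})$ and $\mathbb ET(F)\ge Ts^3$. Since $\sum_w\xi_w=O(1/p)$,
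$$\prod_{w\sim v}(1-\pi_w)=(1-s)^{d_v}-\sum_{w\sim v}\xi_w+O(d_v/p^2).$$
Therefore
$$\mathbb E\big[N(F)-|F|\big]=\sum_v\pi_v\big(1-(1-s)^{d_v}\big)+\sum_{vw\in E(H)}(\pi_v\xi_w+\pi_w\xi_v-\pi_v\pi_w)+O(p^{-2}).$$
Each term of the last sum equals $\xi_v\xi_w-s^2\ge-s^2$. By (5.3),
$$\mathbb P(F\ne\emptyset)\ge s\sum_v\lambda_v\big(1-(1-s)^{d_v}\big)-ps^2+Ts^3-O(p^{-2}).$$

Insert this in (5.2), and use $\lambda_v(1-s)^{d_v}=(1-y)^{d_v}\le1-d_vy+\binom{d_v}2y^2$. We obtain
$$\frac{t(H,W_\star)}{u^p}\le1+p(s^2-2sy)+s(Sy^2-Ts^2)+O(p^{-2}).$$
Our choice of $s$ gives equality in (2.3) with $r=q$. Hence $Sy^2-Ts^2=-\Lambda qs+O(Tq^3)$. By (5.1) and $T=O(p^{3/2})$,
$$u^p+pu^{p-1}\Big(\int W_\star-u\Big)-t(H,W_\star)\ge u^ps^2\big(\Lambda q-O(1)\big).$$
Finally, (2.1) with $u^*=u$ shows that
$$\frac1{b(H,u)}\ge\frac{2u^p(\Lambda q-O(1))}{\ln p+O(1)} .$$
Since $u^p\to e^{-c}$, this is the claim. ∎

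### 5.2 Matching the bounds

*Proof of Theorem 3.1.* The lower bound on $1/b(H)$ is Proposition 5.1 with $c=1$. For the upper bound we may assume $\eta\le1/e$, so that $u^p\max\{1-u,\eta/p\}\le1/(ep)$ for all $u$. Now combine Lemma 2.2 with Theorem 3.3, applied with $\eta/2$. The last assertion follows from (2.2). ∎

*Proof of Theorem 3.2.* Let $u=1-c/p$. Proposition 5.1 gives the upper bound on $b(H,u)$. If the lower bound fails, then for some $\varepsilon>0$, along a subsequence, there are parameters with $u^*=u$ and
$$0<|\beta_2|\le(1-\varepsilon)\frac{e^c}c\cdot\frac{p\ln p}{2\Lambda},$$
and graphons $W$ with $\mathcal F(W)>\mathcal F(u)$. Write $u_1:=\int W=1-c_1/p$. By (2.1),
$$u_1^p-u^p-pu^{p-1}(u_1-u)<u_1^p-t(H,W).$$

The right side tends to zero. Indeed, it is at most $p^{-2}$ if $c_1\ge2\ln p$. Otherwise $\int I_{u_1}(W)\le p^{-1+o(1)}$, and Theorem 3.3 bounds it by $p^{-1/2+o(1)}$.

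The left side is a nonnegative convex function of $c_1$ that vanishes at $c$. It converges pointwise to $e^{-c_1}-e^{-c}+e^{-c}(c_1-c)$, which is positive for $c_1\ne c$. Hence $c_1\to c$.

Apply Theorem 3.3 again, with $\eta$ small in terms of $c,\eta_0,\varepsilon$. For large $p$ it gives $2|\beta_2|(u_1^p-t(H,W))\le\int I_{u_1}(W)$. By (2.1), $\mathcal F(W)\le\mathcal F(u_1)\le\mathcal F(u)$, a contradiction. ∎

*Proof of Theorem 3.4.* By (2.2), every graph with $p$ edges has $\Lambda\le(6-2\sqrt6)(2p)^{3/2}/6$. Take the largest clique with at most $p$ edges, and add disjoint edges until there are $p$. This graph has $S=3T$ and $6T\sim(2p)^{3/2}$, so it attains the bound asymptotically. Theorem 3.1 gives the first formula. Taking $p=\binom\ell2$ gives the second. ∎

*Proof of Proposition 3.5.* Subgraph densities are uniformly continuous in the cut distance. Part (i) thus follows from Lemma 2.2 and [CD, Thm. 3.2].

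For (ii), use Lemma 2.2 to choose $\beta_1$ with $f_{\boldsymbol\beta}>\bar f_{\boldsymbol\beta}$. By (2.1), every maximizer $W$, with density $u$, satisfies
$$|\beta_2|\big(u^p-t(H,W)\big)\ge\mathcal F(W)-\mathcal F(u)\ge f_{\boldsymbol\beta}-\bar f_{\boldsymbol\beta}>0 .$$
Apply [CD, Thm. 3.2] again. ∎

*Proof of Corollary 3.6.* For a nonconstant $W$ of density $u$, Lemma 2.2 gives
$$\mathcal F(W)-\mathcal F(u)\le\frac12\Big(\sum_{i\ge2}\frac{|\beta_i|}{b(H_i)}-1\Big)\int I_u(W)<0 .$$
On constants, $\mathcal F$ is strictly concave, so the maximizer is unique. The bound $b(H)\ge c_0\ln p/\sqrt p$ follows from Theorem 3.4 for large $p$. For the remaining values of $p$, Lemmas 2.2 and 4.1 give $b(H)\ge4/p^2$. ∎

## 6. Conjectures

Our results are asymptotic in $p$, and they do not give the exact value of $b(H)$ for a fixed graph. Among graphs with fewer than $p^{4/3}$ triangles, the two bounds of Theorem 3.1 need not match. The exponent $4/3$ comes from the degree cutoff $p^{2/3}$ in Sec. 4. The example of Sec. 5, on the other hand, is effective as soon as $T/p\to\infty$. This suggests the following.

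**Conjecture 6.1.** *The asymptotic formula of Theorem 3.1 holds whenever $T\ge p^{1+\eta_0}$ for a fixed $\eta_0>0$.*

We have also not identified the maximizers beyond the threshold. For cliques, the equality case of (2.3) suggests that the first nonconstant maximizers contain nearly independent sets of measure about $\sqrt{3/2}/p$. This is larger, by a factor $\sqrt{3/2}$, than the classes of the Turán graphon of density $1-1/p$.
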